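# KRIGING–BASED SIMULATION–OPTIMIZATION WITHOUT ERROR ACCUMULATION: A SHADOWING THEOREM FOR STOCHASTIC RECURSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pedrielli and Ng (2015) proposed to derive the convergence rate of a noisy kriging–based search from that of its deterministic analogue. The obstacle is that such a search depends on its entire history, and does so unstably. We remove this obstacle for all algorithms at once. Let $f$ be a Hölder Gaussian process on $[0,1]^d$, and take any adaptive algorithm that requests exact values, derivatives or other linear measurements of $f$. We construct a scheme that answers the requests using, on average, at most $6m$ noisy function values each. The entire infinite run is then the exact run of the algorithm on a function $g$ that has the same law as $f$ and satisfies $\mathbb E\|f-g\|_\infty=O(m^{-1/2}\log m)$. The bound depends neither on the algorithm nor on the number of iterations. It is sharp, logarithm included. In particular, linear deterministic convergence implies the canonical Monte Carlo rate for the optimality gap, up to logarithms.

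## 1 INTRODUCTION

Many simulation–optimization procedures are obtained from a deterministic method by replacing exact evaluations with Monte Carlo estimates. Two questions follow: how much sampling is needed, and how much of the deterministic convergence rate survives? Pasupathy et al. (2018) answered them for recursions $x_{k+1}=x_k+h(x_k)$ with a well–behaved step.

In this work we consider the global minimization of a function described by a kriging model. The standard deterministic method is Efficient Global Optimization (EGO) (Jones et al. 1998). Pedrielli and Ng (2015) interpreted their algorithm eTSSO as a stochastic recursion whose deterministic analogue is EGO. They argued that it can locate the minimizer with error $O(W^{-1/2})$ after $W$ simulation runs, and they set the goal of a general framework for such conclusions.

The difficulty is stability. Their argument needs the step of EGO to depend on the history in a Lipschitz manner. The expected improvement function is regular, but its maximizer can jump, and interpolation at clustered points amplifies noise without bound. A noisy search therefore need not stay near the deterministic one.

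The two settings have largely been analysed separately. For exact evaluations, rates are given by Bull (2011), de Freitas et al. (2012) and Vazquez and Petit (2026). For noisy evaluations, the general bounds use the information gain, which measures the cost of learning the whole surface (Srinivas et al. 2010, Vakili et al. 2021, Wang et al. 2026). Sharper bounds exploit the shape of smooth stationary paths near the optimum (Scarlett 2018, Iwazaki 2025). Each of these upper bounds concerns a particular algorithm.

The closest work to ours is Kerger et al. (2024). They run an arbitrary convex optimization algorithm with an inexact first–order oracle, by altering the answers so that they are exact for a nearby convex function. We adopt this objective. Their construction relies on convexity, and their bound on the distance to the nearby function is $2\eta k$ after $k$ queries of accuracy $\eta$.

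We prove that for kriging models the distance need not grow with $k$ at all. A constant sampling effort per iteration keeps the entire run exact for a single nearby function (Theorem 1). Consequently, whatever expected optimality gap is achieved with $k$ exact measurements is achieved, up to $\varepsilon$, with
$$O\big(k\,\varepsilon^{-2}\log^2(1/\varepsilon)\big)$$
noisy function values. Apart from the logarithm, this is the cost of estimating $k$ unrelated numbers to accuracy $\varepsilon$. No stability of the algorithm and no stationarity of the model are required. We also show that the logarithm is unavoidable (Theorem 3). These results use a new allocation rule, and we make no claim about the allocation rule of eTSSO.

Section 2 fixes the terminology. Section 3 describes the deterministic and stochastic problems and presents the algorithm. Section 4 proves the main theorem, the resulting rates and the lower bound. Section 5 treats a fixed function under unknown heteroscedastic noise and applies the result to EGO. Section 6 concludes.

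## 2 NOTATION AND TERMINOLOGY

The design space $\mathbb X$ is a compact metric space, possibly finite. The response belongs to a separable Banach space $\mathbb B$ continuously embedded in $C(\mathbb X)$. A *measurement* is a continuous linear functional on $\mathbb B$. Function values are always measurements, and so are derivatives when $\mathbb B=C^s([0,1]^d)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $A\preceq B$ when $B-A$ is positive semidefinite. The symbol $O_P$ denotes order in probability. A random variable $Y$ is *$v$–sub–Gaussian* if $\mathbb Ee^{tY}\le e^{t^2v/2}$ for all real $t$. Any $n$ such variables satisfy
$$\mathbb E\max_{i\le n}|Y_i|\le\sqrt{2v\ln(2n)}.\tag{1}$$

**Definition 1 (Deterministic recursion)** A deterministic recursion $\mathscr A$ is a sequence of measurable rules. At iteration $k$ it selects a measurement $\ell_k$ as a function of the previous answers $a_1,\dots,a_{k-1}$, receives an answer $a_k$, and recommends a point $x_k^*\in\mathbb X$. Its *exact run* on $f$ is the run in which $a_k=\ell_k(f)$ for all $k$.

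The definition covers EGO, with or without parameter estimation, as well as branch–and–bound and multistart Newton methods. Randomized methods are covered by fixing their seed.

**Definition 2 (Shadow)** Suppose $\mathscr A$ receives arbitrary answers. A function $g\in\mathbb B$ is a *shadow* of the run if $a_k=\ell_k(g)$ at every iteration, so that the run is the exact run on $g$.

The term is borrowed from dynamical systems.

## 3 PRELIMINARIES

We wish to solve $\min_{x\in\mathbb X}f(x)$. The kriging model is a Gaussian law $\pi$ on $\mathbb B$ with covariance function $K$. Except in section 5, $f$ is drawn from $\pi$.

### 3.1 Deterministic Problem

The performance of the exact run of $\mathscr A$ is measured by
$$R_k:=\mathbb E\big[f(x_k^*)-\min f\big].$$

Our main example is EGO with a fixed zero–mean model. After a fixed initial design, it evaluates a maximizer of the expected improvement and recommends the best evaluated point. Let $\mathscr H$ be the reproducing kernel Hilbert space of $K$. For the Gaussian kernel $K(x,y)=e^{-\theta|x-y|^2}$ on $[0,1]^d$, Vazquez and Petit (2026) prove the following. For each $B$ there is $c>0$ such that, uniformly over $\|g\|_{\mathscr H}\le B$, the optimality gap of EGO on $g$ after $N$ post–initial evaluations is
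$$O\big(\exp(-cN^{1/d}\ln(eN))\big).\tag{2}$$
We use (2) only in Theorem 5.

### 3.2 Stochastic Problem

A simulation run at $x$ returns $f(x)+\xi$, with independent centered Gaussian noise of known variance $\sigma_\xi^2(x)$. Let $\lambda>0$ be such that $\lambda^2$ bounds both $\sigma_\xi^2(x)$ and $K(x,x)$. By adding artificial noise, we take the noise variance to be exactly $\lambda^2$. We write $W_k$ for the number of runs made up to iteration $k$, and $X_k^*$ for the recommendation of $\mathscr A$ in the stochastic run.

Replicating at the requested points cannot work uniformly over algorithms. Consider the centered model with Gaussian kernel on $[-1,1]$. Let $\mathscr A$ evaluate $f(0)$ and $f(t)$ and recommend the downhill endpoint. As $t\to0$, the expected value of its recommendation tends to a negative constant. Any fixed number of replications at $0$ and $t$, however, carries vanishing information on $f(1)-f(-1)$. The simulation points must therefore be chosen separately from the requested points.

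Our algorithm maintains a joint Gaussian law $\Gamma$ for two surfaces $(F,G)$. The first represents the true response, and the second the response seen by $\mathscr A$. Initially $F=G\sim\pi$. There are two operations.

**Simulate$(x)$.** Make one run at $x$, with output $y$. Condition $\Gamma$ on $F(x)+\xi=y$, where $\xi\sim N(0,\lambda^2)$ is independent of $(F,G)$.

**Answer$(\ell)$.** Let $b$ and $s^2$ be the mean and variance of $\ell(G)$ under $\Gamma$. If $s=0$, return $a=b$ and set $h=0$, $\zeta=0$. Otherwise let
$$Z=(\ell(G)-b)/s,\qquad h=\mathbb E_\Gamma[ZF]\in\mathbb B.$$
Draw $\zeta\sim N(0,1)$ and return $a=b+s\zeta$. With $Z'$ a further independent standard normal variable, replace $\Gamma$ by the law of
$$\big(F+(Z'-Z)h,\ G\big)\quad\text{given } Z=\zeta.\tag{3}$$

The update (3) is a form of conditional simulation (Journel and Huijbregts 1978). Since $F-Zh$ is independent of $Z$, **Answer does not change the law of $F$**. That law is thus always the usual stochastic kriging posterior (Ankenman et al. 2010). The function $h$ is the amount by which one answer pulls the two surfaces apart.

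Fix an integer $m\ge1$ and let
$$\delta:=2\lambda/\sqrt m .$$
Each iteration has two sampling stages. The *design stage* makes the current $h$ smaller than $\delta$ everywhere. The *allocation stage* prevents successive functions $h$ from adding up at the same location.

The design stage uses an exchange rule in the spirit of Elfving (1952) and Fedorov (1972). Let $p$ and $v_x$, $x\in\mathbb X$, be vectors in an inner product space, with $\|v_x\|\le\lambda$ and $v_x$ continuous in $x$. For a list $S=(x_i)$ of points, with repetitions allowed, define
$$\phi(S):=\min_c\Big\{\Big\|p-\sum_ic_iv_{x_i}\Big\|^2+\lambda^2|c|^2\Big\},\tag{4}$$
and let $z(S)=p-\sum_ic_iv_{x_i}$ at the minimizer.

**Exchange rule.** Start from any $m$ points. While some $x$ satisfies $\langle z(S),v_x\rangle^2>\delta^2\phi(S)$, append $x$, recompute $c$, and delete a point whose coefficient has the smallest modulus.

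To make the rule measurable, we take the first such $x$ in a fixed dense sequence.

The allocation stage works on a finite set $\mathbb G\subseteq\mathbb X$ of $n$ points. Choose vectors $\varphi_x\in\mathbb R^n$, $x\in\mathbb G$, with $\varphi_x^T\varphi_y=K(x,y)/\lambda^2$. Then $|\varphi_x|\le1$.

---

**Algorithm 1: Stochastic counterpart of $\mathscr A$**

**Initialization:** Let $\Gamma$ be the law of $(F,F)$ with $F\sim\pi$. Set $M=I_n$, $\rho_0=0$ and $h_0=0$.

**for** $k=1,2,\dots$ **do**

1. Receive $\ell_k$ from $\mathscr A$.
2. *Allocation stage.* For $x\in\mathbb G$, set
$$\rho_k(x)=\rho_{k-1}(x)\Big(1+\frac{h_{k-1}(x)^2}{\delta^2}\Big)+\frac m{4n}.\tag{5}$$
Split each increment $\rho_k(x)-\rho_{k-1}(x)$ into finitely many pieces of size at most $1/14$. For each piece in turn, of size $u$ at $x$:
   - if $\varphi_x^TM^{-1}\varphi_x>7$, call Simulate$(x)$ and add $\varphi_x\varphi_x^T$ to $M$;
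   - in either case, then subtract $u\varphi_x\varphi_x^T$ from $M$.
3. *Design stage.* Apply the exchange rule in $L^2(\Gamma)$, with $p$ and $v_x$ the centered versions of $\ell_k(G)$ and $F(x)$. Call Simulate at each of the $m$ resulting points.
4. Call Answer$(\ell_k)$, obtaining $b_k,s_k,\zeta_k,h_k$ and $a_k$. Pass $a_k$ to $\mathscr A$ and report its recommendation $X_k^*$.

**end**

---

## 4 MAIN RESULTS

We first collect the assumptions. None of them concerns $\mathscr A$.

**Assumption 1** The response $f$ has a known Gaussian law $\pi$ on $\mathbb B$, with $K(x,x)\le\lambda^2$.

**Assumption 2** The simulation noise is independent, centered and Gaussian, with known variance $\sigma_\xi^2(x)\le\lambda^2$.

**Assumption 3** $\mathbb X=[0,1]^d$, and $\mathbb E(f(x)-f(y))^2\le C_0|x-y|^{2\alpha}$ for some $C_0<\infty$ and $\alpha\in(0,1]$.

Assumption 3 serves only to pass from $\mathbb G$ to $\mathbb X$. With a constant mean, it holds for all Gaussian, Matérn and power exponential kernels.

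The first lemma controls a single iteration.

**Lemma 1** The exchange rule stops after at most $m^2\ln(m+1)/4$ exchanges, and then $|\langle z(S),v_x\rangle|\le\delta\sqrt{\phi(S)}$ for all $x$. Consequently, Algorithm 1 satisfies $\|h_k\|_\infty\le\delta$ for every $k$.

*Proof.* If $p=0$ there is no exchange, so suppose $p\ne0$. Appending $x$ and optimizing only its coefficient lowers the objective in (4) by
$$\frac{\langle z(S),v_x\rangle^2}{\|v_x\|^2+\lambda^2}>\frac{\delta^2\phi(S)}{2\lambda^2}=\frac2m\phi(S).$$
Let $S'$ be the enlarged list and $c$ its optimal coefficient vector. The smallest coefficient satisfies $\lambda^2c_i^2\le\phi(S')/(m+1)$. The objective is quadratic and minimal at $c$, so setting $c_i=0$ raises it by
$$c_i^2(\|v_{x_i}\|^2+\lambda^2)\le\frac{2\phi(S')}{m+1}.$$
An exchange therefore multiplies $\phi$ by at most $(1-2/m)(1+2/m)\le e^{-4/m^2}$.

For a list of $m$ points, $\|p\|\le\|z\|+\lambda\sqrt m\,|c|\le\sqrt{(m+1)\phi}$. Thus $\|p\|^2/(m+1)\le\phi\le\|p\|^2$, which bounds the number of exchanges. The stopping condition gives the stated inequality.

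In the design stage, (4) is the regression of $\ell_k(G)$ on the $m$ new outputs. Once these are observed, $\phi(S)=s_k^2$ is the conditional variance of $\ell_k(G)$, and $\langle z(S),v_x\rangle=s_kh_k(x)$ is its conditional covariance with $F(x)$. Hence $|h_k(x)|\le\delta$. $\square$

The weights $\rho_k(x)$ may be much smaller than one, so they cannot simply be rounded up to numbers of replications. The next lemma shows that the allocation stage nevertheless delivers the precision they prescribe. The argument is a one–sided determinant version of the barrier method of Batson et al. (2012); see also Cohen et al. (2016). We write $|\rho_k|_1=\sum_x\rho_k(x)$ and $D_k=\operatorname{diag}(\rho_k)$.

**Lemma 2** The first $k$ allocation stages use at most $9|\rho_k|_1$ runs. From the end of the $k$th allocation stage onwards, the covariance matrix $\Sigma$ of $F$ on $\mathbb G$ satisfies
$$D_k^{1/2}\Sigma D_k^{1/2}\preceq\lambda^2I.\tag{6}$$

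*Proof.* Suppose $M$ is positive definite, and let $t=\varphi_x^TM^{-1}\varphi_x$. A run multiplies $\det M$ by $1+t>8$ and replaces $t$ by $t/(1+t)<1$. Thus $t\le7$ before every subtraction. A subtraction multiplies $\det M$ by
$$1-ut\ge1-7u\ge4^{-7u},$$
where we used $7u\le1/2$. In particular, $M$ stays positive definite.

After $N$ allocation runs, $\det M\le e^{\operatorname{tr}(M-I)}\le e^N$. At the end of the $k$th stage we therefore have $8^N4^{-7|\rho_k|_1}\le e^N$, and so
$$N\le\frac{7\ln4}{\ln8-1}|\rho_k|_1\le9|\rho_k|_1 .$$

Let $\Phi$ have rows $\varphi_x^T$, and let $A=I+\sum\varphi_x\varphi_x^T$, where the sum is over these $N$ runs. The kriging covariance on $\mathbb G$ given these runs alone is $\lambda^2\Phi A^{-1}\Phi^T$. Other runs only decrease it, and Answer leaves it unchanged. Hence $\Sigma\preceq\lambda^2\Phi A^{-1}\Phi^T$. Finally, $M=A-\Phi^TD_k\Phi$ is positive definite, so $D_k^{1/2}\Phi A^{-1/2}$ has operator norm at most one. This proves (6). $\square$

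We can now show that the perturbations do not accumulate. As in online set cover (Alon et al. 2009), an individual weight grows exponentially with the accumulated error, while the total weight grows only linearly.

**Lemma 3** Whatever the outputs and answers, $W_k\le6km$ for all $k$. Moreover, at the end of iteration $n$, every $x\in\mathbb G$ satisfies
$$\sum_{j=1}^nh_j(x)^2\le V:=2\delta^2\log_2(2n),\qquad \operatorname{Var}_\Gamma F(x)\le\delta^2.\tag{7}$$

*Proof.* On $\mathbb G$, the vector $h_k$ is either zero or the covariance of $F$ with a variable of unit variance. Hence $h_kh_k^T\preceq\Sigma$, and (6) gives $\sum_x\rho_k(x)h_k(x)^2\le\lambda^2$. By (5),
$$|\rho_{k+1}|_1\le|\rho_k|_1+\frac{\lambda^2}{\delta^2}+\frac m4=|\rho_k|_1+\frac m2.$$
Thus $|\rho_k|_1\le km/2$, and Lemma 2 gives $W_k\le km+9km/2\le6km$.

Again by (5),
$$\frac m{4n}\prod_{j=1}^n\Big(1+\frac{h_j(x)^2}{\delta^2}\Big)\le\rho_{n+1}(x)\le\frac{(n+1)m}2\le nm.$$
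The product is therefore at most $(2n)^2$. By Lemma 1, each ratio $h_j(x)^2/\delta^2$ lies in $[0,1]$, where $t\le\log_2(1+t)$. This proves the first bound in (7). The second follows from the diagonal of (6), since $\rho_n(x)\ge m/4$. $\square$

To construct the shadow we introduce an *auxiliary experiment*, in which the answers are exact and the simulated function moves. Draw $g\sim\pi$ and set $f_0=g$. Run Algorithm 1 with the following changes.

- The runs of iteration $k$ are made on $f_{k-1}$.
- If $s_k>0$, then $\zeta_k$ is not drawn but set equal to $(\ell_k(g)-b_k)/s_k$.
- After the answer, an independent $\zeta_k'\sim N(0,1)$ is drawn and kept hidden, and
$$f_k=f_{k-1}+(\zeta_k'-\zeta_k)h_k.\tag{8}$$

In either experiment, the *history* is the sequence of simulation outputs and answers. Every quantity computed by Algorithm 1, including $\Gamma$, is the same function of the history in both.

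**Lemma 4** After each operation the following hold.

(i) In the auxiliary experiment, $\Gamma$ is the conditional law, given the history, of the pair formed by the currently simulated function and $g$.

(ii) In the actual experiment, the $F$–marginal of $\Gamma$ is the conditional law of $f$ given the history.

Moreover, the infinite history has the same law in the two experiments.

*Proof.* Statements (i) and (ii) hold initially. Simulate preserves them, because its location is a function of the history and its update is Bayes' rule.

In the auxiliary experiment, an answer with $s_k>0$ reveals the value of $Z$, after which the simulated function is modified by (8). This is exactly the update (3). An answer with $s_k=0$ changes nothing. So (i) is preserved. In the actual experiment, $\zeta_k$ is independent of $f$ and of the past, and Answer leaves the $F$–marginal unchanged. So (ii) is preserved.

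It follows that the next entry of the history has the same conditional law in both experiments. For a run at $x$, it is the law of $F(x)+\xi$ under $\Gamma$. For an answer, it is $N(b_k,s_k^2)$. Hence the histories have the same law. $\square$

**Theorem 1 (Shadowing)** Let Assumptions 1–2 hold, and let $\mathscr A$ be any deterministic recursion. Algorithm 1 satisfies $W_k\le6km$ for all $k$. On an extension of the probability space there is a random function $g$ with law $\pi$ that is almost surely a shadow of the entire infinite run, and
$$\mathbb E\max_{x\in\mathbb G}|f(x)-g(x)|\le\frac{17\lambda\ln(2n)}{\sqrt m}.\tag{9}$$
If Assumption 3 also holds, then for a regular grid $\mathbb G$ determined by $m$, $d$ and $\alpha$,
$$\mathbb E\|f-g\|_\infty\le\frac{17\lambda(d/\alpha)\ln m+C}{\sqrt m},\tag{10}$$
where $C$ does not depend on $m$ or $\mathscr A$.

*Proof.* The budget is bounded in Lemma 3. In the auxiliary experiment, $a_k=\ell_k(g)$ for all $k$ almost surely; when $s_k=0$ this follows from Lemma 4(i). Take a regular conditional law of $g$ given the infinite history in that experiment, and use it to draw $g$ in the actual experiment. By Lemma 4, the pair formed by the history and $g$ has the same law in both. Hence $g\sim\pi$, and $g$ is a shadow.

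Let $\hat f$ be the mean of $F$ at the end of iteration $n$, which is a function of the history. Write $\mathbb E'$ for expectation in the auxiliary experiment, and take maxima over $\mathbb G$. Since $\mathbb E\max|\hat f-g|=\mathbb E'\max|\hat f-g|$, equation (8) gives
$$\mathbb E\max|f-g|\le\mathbb E\max|f-\hat f|+\mathbb E'\max|\hat f-f_n|+\mathbb E'\max\Big|\sum_{j=1}^n\zeta_jh_j\Big|+\mathbb E'\max\Big|\sum_{j=1}^n\zeta_j'h_j\Big|.$$

By Lemma 4 and (7), the variables in the first two terms are conditionally centered Gaussian with variance at most $\delta^2$. They are thus $\delta^2$–sub–Gaussian.

For the third term, $h_j$ is determined by the history preceding the $j$th answer. Given that history, either $h_j=0$ or $\zeta_j$ is standard normal. Therefore
$$\mathbb E'\exp\Big(t\sum_{j=1}^n\zeta_jh_j(x)-\frac{t^2}2\sum_{j=1}^nh_j(x)^2\Big)=1,$$
and by (7) the sum $\sum_j\zeta_jh_j(x)$ is $V$–sub–Gaussian. The same argument applies to the fourth term, because $\zeta_j'$ is independent of everything generated before it.

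By (1), the total is at most
$$2\delta\sqrt{2\ln(2n)}+2\sqrt{2V\ln(2n)}\le\frac{2\sqrt2+4}{\sqrt{\ln2}}\,\delta\ln(2n)\le\frac{17\lambda\ln(2n)}{\sqrt m}.$$

For (10), divide the cube into cells of side $1/\lceil m^{1/\alpha}\rceil$ and let $\mathbb G$ consist of their centers. Then $\ln(2n)\le(d/\alpha)\ln m+(d+1)\ln2$. By Assumption 3 and Kolmogorov's continuity criterion, the Hölder seminorm $[f]$ of order $\alpha/2$ has finite mean. We have
$$\|f-g\|_\infty\le\max_{\mathbb G}|f-g|+([f]+[g])\,d^{\alpha/4}m^{-1/2}.$$
Since $g\sim\pi$, we have $\mathbb E[g]=\mathbb E[f]$ for these seminorms, and (10) follows. $\square$

One could obtain a shadow by first estimating $f$ on all of $\mathbb G$, but that would impose the cost of learning the whole surface before the first iteration. Theorem 1 charges at most $6km$ runs for the first $k$ iterations, however small $k$ is.

Since $g\sim\pi$, the iterates also have exactly the same law as those of the deterministic analogue. Every distributional or almost sure result about $\mathscr A$ therefore applies to the stochastic run, with $g$ in place of $f$. To draw conclusions about the location of the minimizer we use the following observation.

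**Property 1** Let $f,g\in C^1([0,1]^d)$, and suppose that
$$f(x)-f(x^*)\ge\kappa|x-x^*|^2\quad\text{for all }x,\tag{11}$$
with $\kappa>0$. If $g(X)-\min g\le r$, then $|X-x^*|\le\|\nabla(f-g)\|_\infty/\kappa+\sqrt{r/\kappa}$.

*Proof.* With $t=|X-x^*|$, we have $\kappa t^2\le f(X)-f(x^*)\le r+t\|\nabla(f-g)\|_\infty$. Solving this inequality gives the claim. $\square$

**Theorem 2 (Transfer of convergence rates)** Let Assumptions 1–3 hold. Given a budget $W\ge6k$, run $k$ iterations of Algorithm 1 with $m=\lfloor W/(6k)\rfloor$ and the grid of Theorem 1.

(i) For a constant $C$ independent of $\mathscr A$, $k$ and $W$,
$$\mathbb E\big[f(X_k^*)-\min f\big]\le R_k+C\sqrt{k/W}\,\ln W.\tag{12}$$

(ii) Suppose that $\mathbb B=C^s([0,1]^d)$ for an integer $s\ge2$. Suppose also that, almost surely, (11) holds and the optimality gap of the exact run is $O(q^k)$ for some $q<1$. The constants may be random. Then, with $k=\lceil\ln^2W\rceil$,
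$$|X_k^*-x^*|=O_P\Big(\big(W^{-1/2}\ln^2W\big)^{1-1/s}\Big).$$

*Proof.* Since $g\sim\pi$ is a shadow, $\mathbb E[g(X_k^*)-\min g]=R_k$ and $\mathbb E\min g=\mathbb E\min f$. Hence
$$\mathbb E\big[f(X_k^*)-\min f\big]=R_k+\mathbb E\big[(f-g)(X_k^*)\big]\le R_k+\mathbb E\|f-g\|_\infty.\tag{13}$$
Part (i) follows from (10) and $m\ge W/(12k)$.

For (ii), the gap $r=g(X_k^*)-\min g$ has the law of the exact gap, so $Wr\to0$ in probability. By (10), $\|f-g\|_\infty=O_P(W^{-1/2}\ln^2W)$. Both functions have law $\pi$, so $\|f-g\|_{C^s}=O_P(1)$. The result follows from Property 1 and the standard interpolation inequality $\|\nabla e\|_\infty\le C\|e\|_\infty^{1-1/s}\|e\|_{C^s}^{1/s}$ on the cube. $\square$

Optimizing $k$ in (12) gives the following rates.

| Deterministic gap $R_k$ | Expected gap after $W$ runs |
|---|---|
| $O(k^{-\beta})$ | $O\big((W^{-1}\ln^2W)^{\beta/(2\beta+1)}\big)$ |
| $O(e^{-ck^\gamma})$ | $O\big(W^{-1/2}(\ln W)^{1+1/(2\gamma)}\big)$ |
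| $O(q^k)$, $q<1$ | $O\big(W^{-1/2}(\ln W)^{3/2}\big)$ |

If the budget is not known in advance, restarting with doubled budgets preserves these rates. The exponent $(s-1)/(2s)$ in part (ii) is the one obtained by Polyak and Tsybakov (1990) for smooth strongly convex problems.

We now show that the logarithm in (9) is necessary. The lower bound applies to every simulation–optimization procedure, whether or not it imitates a deterministic one.

**Theorem 3 (Sharpness)** There is an absolute constant $c>0$ with the following property. For all $\lambda>0$ and integers $1\le L\le m$, there are a set $\mathbb X$ of $2^{L+1}-1$ points, a model satisfying Assumption 1, and a deterministic recursion using $k=2L$ function values, such that every procedure making at most $6km$ runs with $N(0,\lambda^2)$ noise returns a point $X$ with
$$\mathbb E\big[f(X)-\min f\big]\ge R_k+\frac{c\lambda L}{\sqrt m}.$$

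*Proof.* By scaling, take $\lambda=1$. Let $\mathbb X$ be the set of binary words of length at most $L$. In this proof, $|v|$ is the length of a word and $x\wedge y$ is the longest common prefix. Attach independent standard normal variables $\gamma_v$ to the nonempty words, and let
$$f(x)=r\sum_{v\text{ a nonempty prefix of }x}\gamma_v,\qquad r=c_0/\sqrt m,$$
where $c_0\le1$ is chosen below. Then $K(x,y)=r^2|x\wedge y|\le1$.

The deterministic recursion starts at the empty word, evaluates both children, moves to the better one, and repeats. The minimum of two independent standard normal variables has mean below $-0.56$, so $\mathbb Ef(x_k^*)\le-0.56\,rL$. It suffices to prove that $\mathbb Ef(X)\ge-rL/2$ for every procedure making exactly $W=12Lm$ runs.

*Reduction to an identification problem.* Let $P_x$ be the law of the experiment when the response is $y\mapsto f(y)-\frac r2|x\wedge y|$. The shift equals $-K(x,\cdot)/(2r)$, so the Gaussian change of measure and Jensen's inequality give
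$$T:=\sum_xP_x(X=x)=\mathbb E\exp\Big(-\frac{f(X)}{2r}-\frac{K(X,X)}{8r^2}\Big)\ge\exp\Big(-\frac{\mathbb Ef(X)}{2r}-\frac L8\Big).$$
It is therefore enough to show that $T\le e^{L/8}$. We prove this conditionally on the unshifted $f$ and on the seed of the procedure. After subtracting $f(x_t)$, the output of run $t$, made at $x_t$, has law $N(-\frac r2|x\wedge x_t|,1)$ under $P_x$.

*Hints.* We enlarge the record by random hints, which the procedure ignores. Set $\nu=48$ and
$$p_j=1-e^{-(\nu-1)r^2j^2/8}\quad(j\ge0),\qquad q_j=p_je^{-j/24}\quad(j\ge1).$$
Then $\bar q:=\sum_{j\ge1}q_j\le C_1r^2$ for an absolute constant $C_1\ge1$. Choose $c_0^2=1/(576C_1)$, so that $\bar q\le1/(576m)$, and put $q_0=1-\bar q$.

Under $P_x$ we maintain a prefix $v$ of $x$, initially empty. At run $t$, let $j=|x\wedge x_t|-|v\wedge x_t|\ge0$. The hint is $J_t=j$ with probability $p_j$, and $J_t=0$ otherwise. If $J_t>0$, we replace $v$ by the prefix of $x_t$ of length $|v|+J_t$, which is $x\wedge x_t$. Thus $v$ is a function of the record, and $\sum_tJ_t\le L$.

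Define a reference law $Q$ of the record, not depending on $x$, as follows. At run $t$, draw $J_t=i$ with probability $q_i$. Update $v$ by the same rule, leaving it unchanged if the rule cannot be applied. Then draw the output from $N(-\frac r2|v\wedge x_t|,1)$.

*Likelihood ratios.* Let $\Lambda_x=dP_x/dQ$, and let $\Lambda_{x,t}$ be its factor at run $t$. Consider a past with positive likelihood ratio. If $J_t=0$, the two output means differ by $rj/2$. If $J_t=j>0$, they coincide. Any other hint has ratio zero. Hence
$$\mathbb E_Q\big[\Lambda_{x,t}^\nu e^{-\nu J_t/24}\mid\text{past}\big]=\frac{(1-p_j)^\nu}{q_0^{\nu-1}}e^{\nu(\nu-1)r^2j^2/8}+\mathbf 1_{\{j>0\}}\,q_j\le q_0^{1-\nu}+\bar q\le e^{2\nu\bar q}.$$
Since $\sum_tJ_t\le L$ whenever $\Lambda_x>0$, iteration gives $\mathbb E_Q\Lambda_x^\nu\le\exp(\nu L/24+2\nu\bar qW)$. Finally,
$$T\le\mathbb E_Q\max_x\Lambda_x\le\Big(\sum_x\mathbb E_Q\Lambda_x^\nu\Big)^{1/\nu}\le\exp\Big(\frac{(L+1)\ln2}{48}+\frac L{24}+2\bar qW\Big).$$
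Each of the three terms in the exponent is at most $L/24$. $\square$

By (13), no scheme with the budget of Theorem 1 can improve (9) in general by more than a constant factor.

The order in (10) is also necessary, even for one fixed model on $[0,1]$. For each $L\ge1$, take an independent copy of the tree above with parameter $m_L=2\cdot16^L$. Place its nodes at equally spaced interior points of $[2^{-L},2^{1-L}]$, set $f=0$ at the endpoints and at the origin, and interpolate linearly. Within this interval, the standard deviation of $f(x)-f(y)$ is $O(\sqrt L\min\{|x-y|,4^{-L}\})$. Hence Assumption 3 holds with $\alpha=1/2$.

Given $m$, take the least $L\ge1$ with $16^L\ge m$, and let $\mathscr A$ descend tree $L$. A run in its interval can be reproduced from two runs at nodes, and the response elsewhere is independent of this tree. The proof of Theorem 3 then shows that any shadow with law $\pi$ satisfies $\mathbb E\|f-g\|_\infty\ge c\lambda L/\sqrt{m_L}$, which is of order $m^{-1/2}\ln m$.

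## 5 FIXED RESPONSE SURFACES AND EGO

We now drop both Gaussian assumptions. The response is a fixed function, and the noise may be heteroscedastic with an unknown distribution. In this setting our bound does grow with $k$, but the growth costs only logarithms when the deterministic analogue converges quickly.

**Theorem 4** Let $K$ be a continuous kernel with $K(x,x)\le\lambda^2$, let $\mathbb B=\mathscr H$, and fix $f\in\mathscr H$. Suppose that each noise term has, given the past, mean zero and variance at most $\sigma^2$. There is a scheme using $m$ runs per iteration, and requiring no knowledge of $\sigma$ or $\|f\|_{\mathscr H}$, under which the first $k$ iterations of any deterministic recursion have a shadow $g$ with
$$\|g\|_{\mathscr H}\le\Xi,\qquad\|f-g\|_\infty\le2\lambda\sqrt{k/m}\;\Xi,$$
for a random variable $\Xi$ satisfying $\mathbb E\,\Xi^2\le\|f\|_{\mathscr H}^2+k\sigma^2/\lambda^2$.

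*Proof.* We work in $\mathscr H\oplus\mathbb R^k$, with standard basis $e_1,\dots,e_k$ for the second summand, and write $K_x=K(x,\cdot)$. Iteration $j$ produces two vectors $w_j,\eta_j\in\mathscr H\oplus\mathbb R^j$, with $\eta_j$ of norm one or zero. Let $E_j=\operatorname{span}(w_1,\dots,w_j)$, and let $\Pi_j$ be the orthogonal projection onto $\eta_j^\perp$.

*The scheme.* Let $u_j\in\mathscr H$ represent $\ell_j$, set $p_j=\Pi_{j-1}\cdots\Pi_1u_j$, and let $P$ be the projection onto $E_{j-1}^\perp$. Apply the exchange rule to $p=Pp_j$ and $v_x=PK_x$. It returns points $x_i$, coefficients $c$ and a residual $z$. Let $\hat c=c/|c|$, or a fixed unit vector if $c=0$. Simulate at the points $x_i$, with outputs $y_i$, and set
$$w_j=\sum_i\hat c_iK_{x_i}+\lambda e_j,\qquad Y_j=\sum_i\hat c_iy_i,\qquad\epsilon_j=Y_j-\sum_i\hat c_if(x_i).$$

Define $\omega=f+\lambda^{-1}\sum_{j\le k}\epsilon_je_j$ and $\Xi=\|\omega\|$. Then $Y_j=\langle w_j,\omega\rangle$. Also $\mathbb E\epsilon_j^2\le\sigma^2$, because $\hat c$ is chosen before the runs. This gives the bound on $\mathbb E\,\Xi^2$.

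Put
$$r_j=P(p_j-|c|w_j)=z-\lambda|c|e_j,$$
so that $\|r_j\|^2=\phi(S)$. The normal equations of (4) read $\langle z,K_{x_i}\rangle=\lambda^2c_i$, and they imply $r_j\perp w_j$. Thus $r_j\perp E_j$ and $p_j-r_j\in E_j$.

Let $\eta_j=r_j/\|r_j\|$, or $\eta_j=0$ if $r_j=0$. Then $\Pi_jp_j=p_j-r_j$, and Lemma 1 gives $|\langle\eta_j,K_x\rangle|\le\delta$ for all $x$. The scheme answers
$$a_j=\langle\Pi_jp_j,\omega\rangle,$$
which is a known linear combination of $Y_1,\dots,Y_j$.

*The shadow.* Let $g$ be the $\mathscr H$–component of $\Pi_1\cdots\Pi_k\omega$. Then $\|g\|_{\mathscr H}\le\Xi$. For $i>j$, the projection $\Pi_i$ fixes $E_j$, so
$$\ell_j(g)=\langle\Pi_k\cdots\Pi_1u_j,\omega\rangle=\langle\Pi_jp_j,\omega\rangle=a_j.$$
Applying the projections one at a time gives $\omega-\Pi_1\cdots\Pi_k\omega=\sum_jt_j\eta_j$, where $t_j^2$ is the loss of squared norm when $\Pi_j$ is applied. Hence $\sum_jt_j^2\le\Xi^2$, and
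$$|f(x)-g(x)|\le\delta\sum_j|t_j|\le\delta\sqrt k\,\Xi.\qquad\square$$

This yields, up to logarithms, the rate in the location that Pedrielli and Ng (2015) sought for a stochastic counterpart of EGO.

**Theorem 5 (Convergence rate of stochastic EGO)** Let $K(x,y)=e^{-\theta|x-y|^2}$ on $[0,1]^d$, let $f\in\mathscr H$ satisfy (11), and let the noise be as in Theorem 4. Run EGO, unmodified, on the answers of that scheme, with $k=\lceil(\ln W)^d\rceil$, $m=\lfloor W/k\rfloor$ and $\lambda=\sqrt k$. Then at most $W$ runs are used, and
$$|X_k^*-x^*|=O_P\big(W^{-1/2}(\ln W)^{2+3d/2}\big).$$

*Proof.* We have $\mathbb E\,\Xi^2\le\|f\|_{\mathscr H}^2+\sigma^2$. Thus $e=f-g$ satisfies $\|e\|_{\mathscr H}=O_P(1)$ and $\|e\|_\infty=O_P(k^{3/2}W^{-1/2})$. On each event $\{\Xi\le B\}$, the bound (2) gives $g(X_k^*)-\min g=o(1/W)$. By Property 1, it remains to bound $\nabla e$.

The reproducing property gives
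$$\|\partial_i^pe\|_\infty^2\le\|e\|_{\mathscr H}^2\,\theta^p\frac{(2p)!}{p!}\le\|e\|_{\mathscr H}^2(4\theta)^pp!\,.$$
Restrict $e$ to a unit segment of the cube parallel to the $i$th axis, and let $T$ be its Taylor polynomial of degree $p-1$ at the midpoint. On this segment, both $|e-T|$ and $|e'-T'|$ are at most $2p\,\theta^{p/2}\|e\|_{\mathscr H}/\sqrt{p!}$. For $p=\lceil\ln W\rceil$ and large $W$, this is at most $\|e\|_{\mathscr H}/W$.

Markov's polynomial inequality gives $\|T'\|_\infty\le2p^2\|T\|_\infty$. Therefore
$$\|\partial_ie\|_\infty\le2p^2\|e\|_\infty+3p^2\|e\|_{\mathscr H}/W=O_P\big(W^{-1/2}(\ln W)^{2+3d/2}\big).\qquad\square$$

## 6 CONCLUSIONS

Under a kriging model, every deterministic recursion has a stochastic counterpart whose entire run is exact for a nearby response surface with the same law. The distance between the two surfaces is the standard error of one iteration's sample, multiplied by a logarithm that is necessary in general. It does not depend on the stability of the recursion or on the number of iterations. Convergence rates for simulation–optimization can therefore be derived from deterministic ones.

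Three limitations remain. First, Theorem 1 assumes a known model and Gaussian noise of known variance. Second, we count simulation runs only, and the allocation stage performs arithmetic on a grid that is large in high dimension. Third, we do not know whether the dependence on $k$ in Theorem 4, for fixed functions and unknown noise, can be removed.
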